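\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}
\renewcommand{\bibsection}{}
\newcommand{\R}{\mathbb{R}}

\title{Sharp limits on improving the $P$-value for equivalence when standard errors are estimated}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The usual measure of evidence for equivalence is the $P$-value of the two one-sided $t$-tests (TOST), although uniformly more powerful tests are known at fixed levels. We determine when such improvements survive two demands of gene screening: that the tests form a $P$-value, and that a larger standard error never strengthen the evidence. Errors are normal, and variances are estimated on $\nu$ degrees of freedom.

First, every valid $P$-value that is at least as powerful as the TOST at all levels below $1/2$ equals the TOST $P$-value almost everywhere on an explicit region. The region contains all outcomes with estimate inside the margin $\varepsilon$ and standard error at most $\varepsilon/\sqrt\nu$. Every such $P$-value gives a biased test at every level below $1/2$.

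Second, for any convex equivalence region in any dimension, with completely unknown covariance matrix, the intersection-union test cannot be uniformly improved by a non-randomised test that is monotone in the estimated covariance, provided $\alpha\le\Pr(t_\nu>\sqrt\nu)$. This threshold is sharp for every bounded region. For a single gene we also prove that, at any level below $1/2$, no other selection rule matches the TOST in both $q$-value and true discoveries under all priors.
\end{abstract}

\section{Introduction}

\subsection{Motivation for studying equivalence $P$-values}

A bioequivalence trial ends in one decision at one prescribed level. Genomics asks more of an equivalence test, as three examples show.
\medskip

\noindent\emph{Illustration 1: Screening for stable genes}. Thousands of genes are ranked, and the list is cut at a point that depends on the data. This calls for a $P$-value, that is, a nested family of tests with one member at each level.
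\medskip

\noindent\emph{Illustration 2: Expression profiles}. A profile may require some contrasts to be negligible and others positive \citep{Tuke09}. The alternative hypothesis is then a convex polyhedron.
\medskip

\noindent\emph{Illustration 3: Comparing two cell populations}. Equivalence on a whole panel of correlated genes means that a mean vector lies in a box, whose dimension may far exceed the number of replicates.
\bigskip

\citet{Tuke12} sought a measure of evidence for such problems. They required it to be \emph{consistent}, in the sense that a larger standard error should not give stronger evidence of equivalence. Taking the standard error as known, they showed that the exact $P$-value fails this requirement and that a $q$-value defined through a prior meets it. This leaves open how good a measure of evidence can be when no prior is available and the standard error must be estimated.

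The natural candidate is the $P$-value of the two one-sided tests \citep{Schuirmann}. It is valid and consistent, but its standing has long been disputed. \citet{BHM} constructed an unbiased test that is uniformly more powerful, \citet{Munk00} treated the small sample case, and \citet{BergerHsu} gave a further improvement. \citet{WHD} carried these ideas to several endpoints, and corrections to the multivariate TOST continue to be proposed \citep{Boulaguiem}. On the other side, \citet{Schuirmann} objected to rejection regions that widen as the standard error grows, and \citet{PerlmanWu} argued that the improved tests are scientifically unacceptable. Optimality results are available for known variances and large samples \citep{Romano}, and for totally positive one-parameter families \citep{Koobs}. We know of none that says when the TOST $P$-value can be improved in finite samples, or whether an improvement must sacrifice consistency. We answer both questions here.

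In Section 2 we consider a single gene. We find the region on which the TOST $P$-value cannot be lowered, show that no improved $P$-value gives an unbiased test, and prove that the $q$-values of the TOST cannot be uniformly reduced without losing true discoveries. In Section 3 we treat convex equivalence regions and obtain a sharp threshold for consistent improvement. Section 4 gives the consequences for experiments with few replicates, and Section 5 concludes. The proofs are in two appendices.

\section{$P$-values and $q$-values for a single gene}

\subsection{The $P$-value of the two one-sided tests}

Let $X$ and $S>0$ be independent, with
\[
X\sim N(\theta,\sigma^2),\qquad S^2\sim\sigma^2\chi^2_\nu,
\]
where $\nu\ge1$ is an integer and $\sigma>0$ is unknown. The standard error of $X$ is $S/\sqrt\nu$. If $X$ is the mean of $\nu+1$ replicate log ratios, then $S$ is their root mean square deviation from $X$. We test
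\[
H_0:|\theta|\ge\varepsilon\qquad\text{against}\qquad H_A:|\theta|<\varepsilon .
\]
For $0<\alpha<1/2$ put $\kappa=t_{\nu,\alpha}/\sqrt\nu$, where $t_{\nu,\alpha}$ is the upper $\alpha$ point of $t_\nu$. The TOST rejects $H_0$ on the triangle
\[
T_\kappa=\{(x,s):|x|+\kappa s\le\varepsilon\},
\]
and its $P$-value is
\[
P_T(x,s)=\Pr\left(t_\nu>\sqrt\nu\,\frac{\varepsilon-|x|}{s}\right),\qquad |x|<\varepsilon .
\]
We set $P_T=1$ for $|x|\ge\varepsilon$, which changes nothing at levels below $1/2$.

A statistic $P=P(X,S)$ is a \emph{valid $P$-value} if $\Pr_{\theta,\sigma}(P\le\alpha)\le\alpha$ for all $\alpha\in[0,1]$ throughout $H_0$. It is \emph{at least as powerful} as $P_T$ if
\[
{\Pr}_{\theta,\sigma}(P\le\alpha)\ge{\Pr}_{\theta,\sigma}(P_T\le\alpha)
\quad\text{for all }|\theta|<\varepsilon,\ \sigma>0,\ 0<\alpha<1/2 .
\]
This is weaker than asking that $P\le P_T$. We call $P$ \emph{consistent} if it is non-decreasing in $s$ for each $x$. The term has no large sample meaning in this paper.

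\subsection{Where the $P$-value cannot be improved}

When $\sigma$ is known, the $P$-value studied by \citet{Tuke12} is
\begin{equation}\label{eq:PU}
\Phi\left(\frac{|x|-\varepsilon}{\sigma}\right)-\Phi\left(\frac{-|x|-\varepsilon}{\sigma}\right).
\end{equation}
The first term is the TOST $P$-value for known $\sigma$. Thus \eqref{eq:PU} improves on the TOST at every outcome, and it is also exactly uniform at $\theta=\pm\varepsilon$. Our first theorem shows that no improvement has either property once $\sigma$ is estimated. Define
\[
\mathcal Z=\left\{(x,s):|x|<\varepsilon,\ \ 0<s<\varepsilon+\sqrt{|x|(2\varepsilon-|x|)}\right\}.
\]

\noindent{\bf Theorem 1}: Let $P$ be a valid $P$-value that is at least as powerful as $P_T$.
\begin{enumerate}
\item[(a)] $P=P_T$ almost everywhere on $\mathcal Z$.
\item[(b)] For every $0<\alpha<1/2$ there is a $\sigma$ with $\Pr_{\varepsilon,\sigma}(P\le\alpha)<\alpha$. Hence the test $\{P\le\alpha\}$ is biased as a level $\alpha$ test.
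\end{enumerate}
The region in (a) is sharp within the strip $|x|<\varepsilon$:
\begin{enumerate}
\item[(c)] For each point of this strip outside the closure of $\mathcal Z$, there is a valid, consistent $P$-value that nowhere exceeds $P_T$ and is strictly smaller near that point.
\end{enumerate}

Parts (a) and (b) assume no monotonicity, symmetry or continuity of $P$. By (a), a gene whose estimate lies within the margin, and whose replicates have spread $s\le\varepsilon$, cannot be given a smaller $P$-value without a loss of validity or of power somewhere. By (b), an unbiased test such as that of \citet{BHM} can belong to a nested family of valid tests only if some member of the family is less powerful than the TOST at some alternative.

\subsection{The $q$-values of monotone selection rules}

Let $\psi(x,s)\in[0,1]$ be the probability that a gene is declared equivalent, and let $(\theta,\sigma)$ have a joint prior. Following \citet{Storey} and \citet{Tuke12}, the $q$-value of the rule is
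\[
\Pr(|\theta|\ge\varepsilon\mid\text{declared equivalent}).
\]
We call $\Pr(|\theta|<\varepsilon,\ \text{declared equivalent})$ its \emph{yield}. This is the expected number of true discoveries per gene.
\medskip

\noindent{\bf Theorem 2}: Let $R=\{|x|<c(s)\}$, where $c:(0,\infty)\to[0,\varepsilon]$ is non-increasing and not identically zero. Each of the following conditions implies that $\psi=1_R$ almost everywhere.
\begin{enumerate}
\item[(a)] $E_{\theta,\sigma}\psi\ge\Pr_{\theta,\sigma}(R)$ throughout $H_A$, and $E_{\theta,\sigma}\psi\le\Pr_{\theta,\sigma}(R)$ throughout $H_0$.
\item[(b)] Under every prior, the yield of $\psi$ is at least that of $R$, and its $q$-value is at most that of $R$.
\end{enumerate}

The theorem covers the TOST at every level below $1/2$, and also the rules $|x|<\ell$, $0<\ell<\varepsilon$, of \citet{Tuke12}. Part (a) is admissibility in the sense of decision theory, which \citet{PerlmanWu} distinguish from admissibility at a fixed level. By (b), each of the uniformly more powerful tests in the literature has a larger $q$-value than the TOST under some prior.

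\section{Consistent tests for convex equivalence regions}

\subsection{A sharp threshold for improvement}

Now let $X\sim N_d(\theta,\Sigma)$ and let $V=YY^\top$, where $Y$ has $\nu$ independent $N_d(0,\Sigma)$ columns and is independent of $X$. The matrix $\Sigma$ is positive definite and otherwise unknown. We allow any $d\ge1$ and $\nu\ge1$, so $V$ may be singular. For a non-empty open convex set $K\ne\R^d$, we test $\theta\notin K$ against $\theta\in K$.

The intersection-union test applies a one-sided $t$-test to every supporting half-space of $K$. Its rejection region is
\begin{equation}\label{eq:TK}
T_\kappa(K)=\{(x,V):x\in K,\ \ x+\kappa V^{1/2}\mathbb B\subset\overline K\},
\end{equation}
where $\mathbb B$ is the closed unit ball. For a box this is the multivariate TOST. The level is $\alpha$ because any $\theta\notin K$ is separated from $K$ by a supporting hyperplane, and \eqref{eq:TK} requires the $t$-test for that hyperplane to reject \citep[see][]{BergerHsu,MunkPfluger}.

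A non-randomised test with measurable rejection region $R$ is \emph{consistent} if
\[
(x,V)\in R\ \text{ and }\ V'\preceq V\quad\Longrightarrow\quad(x,V')\in R .
\]
Here $V$ and $V'$ are positive semidefinite of rank at most $\nu$, and $V'\preceq V$ means that $V-V'$ is positive semidefinite. In words, a finding of equivalence stands if the standard error of every contrast is reduced. The test \eqref{eq:TK} is consistent. Put
\[
\alpha_*(\nu)=\Pr(t_\nu>\sqrt\nu),
\]
so that $\alpha\le\alpha_*(\nu)$ exactly when $\kappa\ge1$.
\medskip

\noindent{\bf Theorem 3}: Let $d$, $\nu$ and $K$ be as above.
\begin{enumerate}
\item[(a)] Suppose $0<\alpha\le\alpha_*(\nu)$. If a consistent level $\alpha$ test is at least as powerful as $T_\kappa(K)$ for all $\theta\in K$ and all $\Sigma$, then it equals $T_\kappa(K)$ almost surely.
\item[(b)] Suppose $\alpha_*(\nu)<\alpha<1/2$. Let $K$ be bounded, or a polyhedron of finite width in the direction normal to one of its facets. Then some consistent level $\alpha$ test is strictly more powerful than $T_\kappa(K)$ for all $\theta\in K$ and all $\Sigma$.
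\end{enumerate}

The threshold depends on neither the dimension nor the shape of the region. The same constant appears in \citet{BHM} as a lower limit on the levels for which their construction applies. Part (a) shows that it is a barrier for all consistent tests. Consistency is needed for this conclusion. For $d=1$ one may add to $T_\kappa$ a thin rectangle, centred on $x=0$ and far above the triangle, and the comparison used for Theorem 1(c) shows that the level is kept.

The nearest earlier result that we know is the optimality of the min test among monotone tests for one-sided hypotheses \citep{Laska}. There the monotonicity is in the component test statistics. Here it is in the estimated covariance only, and the dependence on $x$ is arbitrary. Part (b) is the easier direction. It is close in spirit to the truncated tests of \citet{BHM} and to the intersections of univariate tests in \citet{WHD}.

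\subsection{Known correlations}

The proof of Theorem 3(a) uses covariance matrices that are nearly of rank one. In a linear model with a single unknown variance these are not available, and the answer changes.
\medskip

\noindent{\bf Theorem 4}: Let $X\sim N_d(\theta,\sigma^2\Omega)$, with $\Omega$ known and positive definite, and let $S^2\sim\sigma^2\chi^2_\nu$ independently. Let $K$ be an open convex polyhedron with at least three facets, and let $0<\alpha<1/2$. Then there is a non-randomised level $\alpha$ test, non-increasing in $s$, that is strictly more powerful at every alternative than the intersection of the level $\alpha$ one-sided $t$-tests for the facets.

\section{Gene screens with few replicates}

Table~\ref{tab:alpha} gives values of the threshold. Theorem 3(a) applies at the $5\%$ level for $\nu\le4$. It applies at the Bonferroni level $0.05/23040$, for an array of $23{,}040$ genes, for $\nu\le30$.

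\begin{table}[htbp]
\begin{center}
\small
\begin{tabular}{l|cccccccc}
\hline
$\nu$&1&2&3&4&5&10&20&30\\
\hline
$\alpha_*(\nu)$&0.250&0.146&0.091&0.058&0.038&0.0051&$1.2\times10^{-4}$&$3.0\times10^{-6}$\\
\hline
\end{tabular}
\caption{The threshold of Theorem 3.}
\label{tab:alpha}
\end{center}
\end{table}

Suppose that $m$ genes each follow the model of Section 2, and that the procedure of \citet{BH} is applied to their values of $P_T$ at a rate $q\le\alpha_*(\nu)$. For independent genes this controls the false discovery rate. Raising the standard error of any gene can never lengthen the list, so the difficulty that \citet{Tuke12} found with \eqref{eq:PU} does not arise.

Now replace $P_T$ by any valid, consistent $P$-value that is at least as powerful. The procedure compares $P$-values only with the levels $iq/m$, $1\le i\le m$. By Theorem 3(a) with $d=1$, the gene list is almost surely unchanged, whatever the dependence between genes.

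The stem cell experiment of \citet{Tuke12} has two replicate log ratios $y_1,y_2$ per gene. Then $\nu=1$, $x=(y_1+y_2)/2$, $s=|y_1-y_2|/2$ and
\[
P_T=\frac1\pi\arctan\frac{s}{\varepsilon-|x|},\qquad|x|<\varepsilon .
\]
For this design the conclusion above holds at every false discovery rate up to $25\%$.

\section{Conclusion}

Under normal errors with unknown variance, the TOST can be improved far less as a measure of evidence than as a test at one level. Nesting alone fixes its $P$-value on $\mathcal Z$ and rules out unbiasedness. Consistency alone fixes the test at all levels up to $\alpha_*(\nu)$, and does so for every convex region when the covariance is completely unknown.

These results concern uniform improvement. Other tests can be more powerful at particular alternatives, and methods that pool variances across genes lie outside our model. The improvements in Theorems 1(c), 3(b) and 4 establish sharpness, and we do not claim that they are large enough to be useful in practice.

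\section*{Appendix 1: Proofs for a single gene}

Rescale so that $\varepsilon=1$. Following \citet{HL} and \citet{BHM}, we use polar coordinates about a margin:
\[
x=1-r\cos\omega,\qquad s=r\sin\omega,\qquad 0<\omega<\pi .
\]
Let $D(\rho)=\{r<\rho\}$, and let $D'(\rho)$ be its mirror image under $x\mapsto-x$. Put $d\mu=\sin^{\nu-1}\omega\,d\omega$. At $\theta=1-h$, the density of the data with respect to $dr\,d\mu$ is
\begin{equation}\label{eq:dens}
c_\nu\,\sigma^{-\nu-1}r^\nu\exp\left\{-\frac{r^2-2hr\cos\omega+h^2}{2\sigma^2}\right\}.
\end{equation}

Write $\kappa=\cot\xi$ with $0<\xi<\pi/2$. The level $\alpha=\alpha(\xi)$ is continuous and strictly increasing in $\xi$. The one-sided $t$-test at the right margin has rejection region
\[
W_\kappa=\{\kappa s\le1-x\}=\{\omega\le\xi\},
\]
and $\Pr_{1,\sigma}(W_\kappa)=\alpha$ for every $\sigma$. The inequality $\kappa s>1+x$ is equivalent to $r\sin(\omega+\xi)>2\sin\xi$, so
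\begin{equation}\label{eq:gap}
W_\kappa\setminus T_\kappa=\{\omega\le\xi,\ \ r\sin(\omega+\xi)>2\sin\xi\}.
\end{equation}
The infimum of $r$ over this set is the continuous function
\[
\rho(\xi)=\begin{cases}\sec\xi,&\xi\le\pi/4,\\ 2\sin\xi,&\xi\ge\pi/4.\end{cases}
\]
Thus $T_\kappa$ and $W_\kappa$ agree on $D(\rho(\xi))$.

We call a function of $\sigma$ \emph{$\rho$-negligible} if it is $O(e^{-r^2/2\sigma^2})$ as $\sigma\downarrow0$, for every $0<r<\rho$. Multiplication by a power of $\sigma$ preserves this property. The first lemma is a form of the theorem on bounded moments \citep{Mik}.
\medskip

\noindent{\bf Lemma 1}: Let $g$ be measurable with $|g(r)|\le Ce^{2r}$. If $\int_0^\infty g(r)e^{-r^2/2\sigma^2}dr$ is $\rho$-negligible, then $g=0$ almost everywhere on $(0,\rho)$.

\begin{proof}
Fix $0<r_0<\rho$ and put $F(z)=\int_0^{r_0}g(r)e^{z(r_0^2-r^2)}dr$. This is an entire function of exponential type, and it is bounded for $\operatorname{Re}z\le0$. The range $r>r_0$ contributes $O(e^{-r_0^2/2\sigma^2})$ to the integral in the statement. Taking $z=1/(2\sigma^2)$ therefore shows that $F$ is bounded on the positive real axis too.

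The Phragm\'en--Lindel\"of theorem, applied in the first and fourth quadrants, shows that $F$ is bounded and hence constant. Since $F(z)\to0$ as $z\to-\infty$, we have $F=0$. Uniqueness of Laplace transforms gives $g=0$ almost everywhere on $(0,r_0)$.
\end{proof}

\noindent{\bf Lemma 2}: Let $\Delta(x,s)$ be measurable with $|\Delta|\le1$. Suppose that for almost every $r<\rho$ there is an $\omega_r\in[0,\pi]$ such that, almost everywhere on the semicircle of radius $r$,
\[
\Delta\le0\ \text{ for }\omega<\omega_r,\qquad\Delta\ge0\ \text{ for }\omega>\omega_r .
\]
Suppose also that $E_{1,\sigma}\Delta$ is $\rho$-negligible, and that $E_{1-\sigma^2,\sigma}\Delta$ is bounded below by a $\rho$-negligible function. Then $\Delta=0$ almost everywhere on $D(\rho)$.

\begin{proof}
By \eqref{eq:dens} with $h=0$ and Lemma 1, $\int\Delta\,d\mu=0$ for almost every $r<\rho$. With $h=\sigma^2$,
\[
E_{1-\sigma^2,\sigma}\Delta=c_\nu\sigma^{-\nu-1}e^{-\sigma^2/2}\int_0^\infty g(r)e^{-r^2/2\sigma^2}dr,
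\]
where $g(r)=r^\nu\int\Delta\,e^{r\cos\omega}d\mu$. For almost every $r<\rho$,
\[
g(r)=r^\nu\int\Delta\,\bigl(e^{r\cos\omega}-e^{r\cos\omega_r}\bigr)\,d\mu\le0,
\]
with equality only if $\Delta$ vanishes almost everywhere on the semicircle. So $E_{1-\sigma^2,\sigma}\Delta$ is bounded above by the contribution of $r\ge\rho$, which is $\rho$-negligible. Together with the assumed lower bound, this makes it $\rho$-negligible. Lemma 1 gives $g=0$ almost everywhere on $(0,\rho)$.
\end{proof}

\noindent{\bf Lemma 3}: Let $\psi$ be a test, possibly randomised, such that
\[
E_{1,\sigma}\psi\le\alpha,\qquad E_{\theta,\sigma}\psi\ge{\Pr}_{\theta,\sigma}(T_\kappa)\qquad(0<\theta<1,\ \sigma>0).
\]
Then $\psi=1_{W_\kappa}$ almost everywhere on $D(\rho(\xi))$. If the second inequality holds with $W_\kappa$ in place of $T_\kappa$, then $\psi=1_{W_\kappa}$ almost everywhere.

\begin{proof}
Put $\Delta=\psi-1_{W_\kappa}$ and $\rho=\rho(\xi)$. The sign condition of Lemma 2 holds with $\omega_r=\xi$. By continuity the power inequality extends to $\theta=1$. For small $\sigma$, and for both $\theta=1$ and $\theta=1-\sigma^2$,
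\[
E_{\theta,\sigma}\Delta\ge-{\Pr}_{\theta,\sigma}(r\ge\rho)\ge-\Pr(\sigma\chi_{\nu+1}\ge\rho-\sigma^2).
\]
The right side is $\rho$-negligible. Also $E_{1,\sigma}\Delta\le0$, so Lemma 2 applies. Under the stronger hypothesis the lower bound is $0$, and the argument works for every $\rho$.
\end{proof}

\begin{proof}[Proof of Theorem 1]
(a) Let $0<x<1$, so that $P_T=\alpha(\omega)$ and $r<\sec\omega$. We claim that
\begin{equation}\label{eq:Z}
(x,s)\in\mathcal Z\iff r<\rho(\omega).
\end{equation}
If $\omega\le\pi/4$, both statements hold. If $\omega>\pi/4$, then $r<2\sin\omega$ is equivalent to $|s-1|<\sqrt{2x-x^2}$. The lower bound on $s$ is automatic, since $s>1-x>1-\sqrt{2x-x^2}$. This proves \eqref{eq:Z}.

Apply Lemma 3 to $\{P\le\alpha(\xi)\}$ for every rational $\xi$. Outside one null set, whenever $r<\rho(\xi)$,
\[
P\le\alpha(\xi)\iff\omega\le\xi .
\]
At a point with $r<\rho(\omega)$, this applies to all rational $\xi$ close to $\omega$, on either side. Hence $P=\alpha(\omega)=P_T$. The case $x<0$ follows by applying the argument to $P(-x,s)$.
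\medskip

(b) Suppose that $\Pr_{1,\sigma}(P\le\alpha)=\alpha$ for all $\sigma$. Write $\mu_r(A)$ for the $\mu$-measure of the part of $A$ on the semicircle of radius $r$. By Lemma 1, $\mu_r(P\le\alpha)=\mu_r(W_\kappa)$ for almost every $r$.

Let $N=\{|x|<1\}\setminus\mathcal Z$. On $D(2)$ we have $x>-1$. Since $\rho(\xi')\to2$ as $\xi'\to\pi/2$, Lemma 3 at levels approaching $1/2$ shows that $P>\alpha$ almost everywhere on $D(2)\cap\{x\ge1\}$. With (a), this gives $\{P\le\alpha\}\cap D(2)\subset T_\kappa\cup N$ up to a null set. Therefore
\begin{equation}\label{eq:budget}
\mu_r(W_\kappa\setminus T_\kappa)\le\mu_r(N\setminus T_\kappa)\quad\text{for almost every }r<2 .
\end{equation}
A point of $N$ with $x\ge0$ has $\pi/4\le\omega<\pi/2$ and $r\ge2\sin\omega$. Its mirror image is at least as far from $(1,0)$. In particular $r\ge\sqrt2$ on $N$. We contradict \eqref{eq:budget} in two cases.

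\emph{Case 1: $\xi<\pi/4$.} For $\sec\xi<r<\sqrt2$ the left side is positive and the right side is zero.

\emph{Case 2: $\xi\ge\pi/4$.} Put $r=2\sin\xi+t$ with $t>0$ small. By \eqref{eq:gap}, $W_\kappa\setminus T_\kappa$ contains the arc
\[
\pi/2-\xi-c\sqrt t<\omega<\pi/2-\xi
\]
for some $c>0$. The left side is therefore at least a positive multiple of $\sqrt t$.

A point of $N\setminus T_\kappa$ on this semicircle with $x\ge0$ has $\xi<\omega<\pi/2$ and $2\sin\omega\le2\sin\xi+t$. Such points lie in an arc of length $O(t)$. If instead $x<0$, the mirror image of the point is also in $N\setminus T_\kappa$, so its distance $r'$ from $(1,0)$ exceeds $2\sin\xi$. Then $4|x|=r^2-r'^2=O(t)$. Since $\cos\omega=(1+|x|)/r$ and $r\ge\sqrt2$, these points too lie in an arc of length $O(t)$. The right side of \eqref{eq:budget} is thus $O(t)$, a contradiction.

Hence $\Pr_{1,\sigma}(P\le\alpha)<\alpha$ for some $\sigma$. By continuity the same holds for some $\theta$ in $(0,1)$, so the test is biased.
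\medskip

(c) By symmetry, let the point $p$ have $x\ge0$. Its polar coordinates $(r_0,\xi_0)$ satisfy $\xi_0>\pi/4$ and $r_0>\rho(\xi_0)$. Fix $r_1$ strictly between $\rho(\xi_0)$ and $r_0$. By \eqref{eq:gap} there are a closed disc $B\subset D(r_1)$ and an open interval $J$ containing $\cot\xi_0$ such that $B\subset W_\kappa\setminus T_\kappa$ for all $\kappa\in J$.

Put $k(x,s)=(1-|x|)/s$. Choose a smooth function $b$, even in $x$, with $0\le b\le1$ and $b(p)>0$. Take its support to be a compact subset of the strip $\{|x|<1,\ s>0\}$, so close to $p$ and its mirror image that $r>r_1$ and $k\in J$ on it. For small $\eta>0$, the function $k_\eta=k+\eta b$ is decreasing in $|x|$ and in $s$ on the strip, and lies in $J$ on the support of $b$. Define
\[
P=\Pr\bigl(t_\nu>\sqrt\nu\,k_\eta(x,s)\bigr)
\]
on the strip, and $P=1$ elsewhere. Then $P$ is consistent, $P\le P_T$, and $P<P_T$ near $p$.

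It remains to check validity. At levels $1/2\le\alpha<1$ this follows from $\Pr_{\theta,\sigma}(|X|<1)<1/2$ under $H_0$. At lower levels the rejection region is $R_\kappa=\{|x|<1,\ k_\eta\ge\kappa\}$. For each $s$ its section is a symmetric interval, so its probability is non-increasing in $|\theta|$ and we need only consider $\theta=1$.

If $\kappa\notin J$, then $R_\kappa=T_\kappa$. If $\kappa\in J$, then $R_\kappa\setminus T_\kappa$ lies in the support of $b$ and in $\{\kappa-\eta\le k<\kappa\}$. Its area is thus $O(\eta)$, uniformly in $\kappa$. For $\eta$ small enough, and for all $\sigma$,
\[
{\Pr}_{1,\sigma}(R_\kappa\setminus T_\kappa)\le C\eta\,\sigma^{-\nu-1}e^{-r_1^2/2\sigma^2}\le{\Pr}_{1,\sigma}(B).
\]
It follows that $\Pr_{1,\sigma}(R_\kappa)\le\Pr_{1,\sigma}(T_\kappa)+\Pr_{1,\sigma}(B)\le\Pr_{1,\sigma}(W_\kappa)=\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem 2]
(a) Put $\Delta=\psi-1_R$. Then $E_{\theta,\sigma}\Delta\ge0$ for $|\theta|<1$, and by continuity $E_{\pm1,\sigma}\Delta=0$. Let $s_*=\sup\{s:c(s)>0\}\in(0,\infty]$. Let $\rho_*\in[0,\infty]$ be the largest radius such that $\Delta=0$ almost everywhere on $D(\rho_*)\cup D'(\rho_*)$.

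Suppose that $\rho_*^2<1+s_*^2$. Choose $0<s_1<s_*$ with $\rho_*^2<1+s_1^2$, put $\delta=c(s_1)>0$, and choose $\rho>\rho_*$ with
\[
\rho^2<\min(1+s_1^2,\ \rho_*^2+4\delta).
\]
Traverse a semicircle of radius $r<\rho$ in the direction of increasing $\omega$, which is also that of increasing $x$. It has at most four parts.
\begin{enumerate}
\item Where $x\le-\delta$, the squared distance from $(-1,0)$ is $r^2+4x<\rho_*^2$. For almost every $r$, $\Delta=0$ almost everywhere on this part.
\item Where $-\delta<x\le0$, we have $s<s_1$. Thus $|x|<\delta\le c(s)$, and the point is in $R$.
\item Where $0<x<1$, both $x$ and $s$ increase. Once the point leaves $R$ it does not return.
\item Where $x\ge1$, the point is not in $R$.
\end{enumerate}
Since $\Delta\le0$ on $R$ and $\Delta\ge0$ elsewhere, the sign condition of Lemma 2 holds. Hence $\Delta=0$ almost everywhere on $D(\rho)$, and by the mirror argument on $D'(\rho)$. This contradicts the definition of $\rho_*$.

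Therefore $\rho_*^2\ge1+s_*^2$, and $D(\rho_*)\cup D'(\rho_*)$ covers $R$ up to a null set. It follows that $\Delta\ge0$ almost everywhere. As $E_{1,\sigma}\Delta=0$, we obtain $\Delta=0$ almost everywhere.
\medskip

(b) Put $L(\theta,\sigma)=E_{\theta,\sigma}\psi/\Pr_{\theta,\sigma}(R)$. Comparing yields under one-point priors gives $L\ge1$ on $H_A$. Now compare $q$-values under priors with one point in $H_0$ and one in $H_A$. This shows that every value of $L$ on $H_0$ is at most every value on $H_A$. With $\lambda=\inf_{H_A}L\ge1$, the rule $\psi/\lambda$ therefore satisfies (a). Hence $\psi=\lambda1_R$ almost everywhere, and $\psi\le1$ forces $\lambda=1$.
\end{proof}

\section*{Appendix 2: Proofs for convex equivalence regions}

\begin{proof}[Proof of Theorem 3(a)]
Let $\phi(x,V)\in\{0,1\}$ be the competing test. Under every $(\theta,\Sigma)$, the pair $(X,Y)$ has a positive Lebesgue density. It is enough to prove that $\phi=0$ almost everywhere outside $T_\kappa(K)$, since the power inequality then forces $\phi=1$ almost everywhere inside.
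\medskip

\emph{Step 1: estimates outside $K$.} Suppose that $\{(x,Y):x\notin K,\ \phi(x,YY^\top)=1\}$ has positive measure. Draw $(\theta,M)$ from a density on this set, and put $\Sigma=\tau^2(MM^\top+\tau^2I)$. These are null parameter values. The data can be represented as
\[
X=\theta+\tau(Mz+\tau g),\qquad Y=\tau\tilde Y,\qquad\tilde Y=MG+\tau G',
\]
where $z,g,G,G'$ have independent standard normal entries and $G$ is $\nu\times\nu$.

Given these normal variables, $(X,\tilde Y)$ is an affine image of $(\theta,M)$. As $\tau\downarrow0$, the affine map converges to the almost surely invertible map $(\theta,M)\mapsto(\theta,MG)$. So the law of $(X,\tilde Y)$ converges in total variation to that of $(\theta,MG)$. Using consistency twice, we find for every $\tau_0>0$ that
\begin{align*}
\alpha\ \ge\ \limsup_{\tau\downarrow0}E\phi(X,\tau^2\tilde Y\tilde Y^\top)
&\ge\lim_{\tau\downarrow0}E\phi(X,\tau_0^2\tilde Y\tilde Y^\top)\\
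&=E\phi(\theta,\tau_0^2MGG^\top M^\top)\ \ge\ \Pr(\tau_0\|G\|\le1),
\end{align*}
where $\|G\|$ is the operator norm. Letting $\tau_0\downarrow0$ gives a contradiction.
\medskip

\emph{Step 2: a limiting test.} Let $Y'$ be a $d\times(\nu-1)$ standard normal matrix, with $Y'Y'^\top=0$ if $\nu=1$. For $x,y\in\R^d$ put
\[
\phi_\eta(x,y)=E\,\phi(x,\,yy^\top+\eta^2Y'Y'^\top).
\]
By consistency, $\phi_\eta$ increases as $\eta\downarrow0$ to a limit $\psi(x,y)\in[0,1]$, and $\psi(x,sy)$ is non-increasing in $s>0$.

Take $\Sigma=vv^\top+\eta^2I$. Then we can write $Y=vz^\top+\eta G'$, with $z\in\R^\nu$ and $G'$ standard normal. Multiply $Y$ on the right by an orthogonal matrix that depends only on $z$ and has first column $z/|z|$. This leaves $V$ unchanged and gives the representation
\[
X=\theta+Zv+\eta g_1,\qquad y=\chi v+\eta g_2,\qquad V=yy^\top+\eta^2Y'Y'^\top .
\]
Here $Z,g_1,g_2,Y'$ are standard normal, $\chi\sim\chi_\nu$, and all five are independent. The rejection probability is $E\phi_\eta(X,y)$.

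Give $(\theta,v)$ any Lebesgue density. Then $(\theta+Zv,\chi v)$ has a density $f$. The density of $(X,y)$ is the convolution of $f$ with $N_{2d}(0,\eta^2I)$, which converges to $f$ in $L^1$. So the averaged rejection probability of $\phi$ converges to $E\psi(\theta+Zv,\chi v)$.

If both points $\theta+(Z\pm\kappa\chi)v$ lie in the open convex set $K$, then $(X,V)\in T_\kappa(K)$ for all small $\eta$. We apply Fatou's lemma to the power of $T_\kappa(K)$. Since the density of $(\theta,v)$ was arbitrary, it follows that for almost every $(\theta,v)$,
\begin{align}
E\psi(\theta+Zv,\chi v)&\le\alpha&&\text{if }\theta\notin K,\label{eq:l0}\\
E\psi(\theta+Zv,\chi v)&\ge\Pr\{\theta+(Z\pm\kappa\chi)v\in K\text{ for both signs}\}&&\text{if }\theta\in K.\label{eq:l1}
\end{align}

\emph{Step 3: restriction to lines.} Write $v=\sigma e$ and $\theta=w+ue$, where $|e|=1$ and $w\perp e$. For each line $(e,w)$, define an open interval and a randomised test by
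\[
I=\{u:w+ue\in K\},\qquad\psi_{e,w}(t,s)=\psi(w+te,\,se).
\]
The left side of \eqref{eq:l0} and \eqref{eq:l1} is the power of $\psi_{e,w}$ at $(u,\sigma)$ in the model of Section 2. The right side of \eqref{eq:l1} is the power of the test that rejects when $[t-\kappa s,t+\kappa s]\subset I$.

By Fubini's theorem, on almost every line these inequalities hold for almost every $(u,\sigma)$. Both sides are continuous in $(u,\sigma)$. So, for all $\sigma$, \eqref{eq:l0} holds at each finite endpoint of $I$ and \eqref{eq:l1} holds throughout $I$. We claim that on such a line
\begin{equation}\label{eq:line}
\psi_{e,w}=0\ \text{ almost everywhere on }\ \{t\in I,\ [t-\kappa s,t+\kappa s]\not\subset I\}.
\end{equation}

This is vacuous if $I$ is empty or the whole line. If $I$ is a half-line, it follows from the last assertion of Lemma 3. Otherwise, translate and rescale so that $I=(-1,1)$. Because $\kappa\ge1$, we have $\rho(\xi)=\sec\xi$, which is the full length of the right side of the triangle $T_\kappa$. Hence for every $0<t<1$, the set $D(\rho(\xi))\setminus W_\kappa$ contains a vertical segment starting immediately above $(t,(1-t)/\kappa)$. By Lemma 3, $\psi_{e,w}$ vanishes almost everywhere on this set. Since it is non-increasing in $s$, it vanishes for almost every $t\in(0,1)$ and all $s>(1-t)/\kappa$. The mirror argument deals with $-1<t<0$, which proves \eqref{eq:line}.
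\medskip

\emph{Step 4: return to the original test.} The substitution $(x,y)=(w+te,se)$ carries $de\,dw\,dt\,s^{d-1}ds$ to Lebesgue measure. By \eqref{eq:line}, $\psi=0$ almost everywhere on $\{x\in K,\ x+\kappa y\notin K\}$. Since $\phi_1\le\psi$, we have
\[
\phi(x,YY^\top)=0\ \text{ for almost every $(x,Y)$ with }x\in K,\ x+\kappa Ya\notin K,
\]
when $a$ is the first coordinate vector of $\R^\nu$. Right multiplication of $Y$ by an orthogonal matrix preserves both $YY^\top$ and Lebesgue measure. So the same holds for each unit vector $a$, and simultaneously for a countable dense set of them.

Together with Step 1, this shows that almost every $(x,Y)$ with $\phi=1$ has $x\in K$ and $x+\kappa Ya\in\overline K$ for all unit vectors $a$. The convex hull of these points is $x+\kappa V^{1/2}\mathbb B$. Hence $(x,V)\in T_\kappa(K)$, as required.
\end{proof}

\begin{proof}[Proof of Theorem 3(b)]
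Here $\kappa<1$, so the apex $(0,1/\kappa)$ of the triangle $T_\kappa$ lies outside the closure of $\mathcal Z$. Apply the construction of Theorem 1(c) at the apex, and put
\[
H(x,s)=1-|x|-\kappa s+\eta s\,b(x,s).
\]
This function is continuous on $\R\times[0,\infty)$. It is positive where $|x|+\kappa s<1$, and in a neighbourhood of the apex. The region $\{H\ge0\}$ is a consistent level $\alpha$ test for the interval $(-1,1)$.

Let $h(a)=\sup_{x\in K}a^\top x$. Let $A$ be the unit sphere if $K$ is bounded, and otherwise the finite set of outer unit normals of the facets. For $a\in A$ with $h(-a)<\infty$, put
\[
H_a(x,V)=H\left(\frac{2a^\top x-h(a)+h(-a)}{h(a)+h(-a)},\ \frac{2(a^\top Va)^{1/2}}{h(a)+h(-a)}\right).
\]
For the other $a\in A$, put $H_a(x,V)=h(a)-a^\top x-\kappa(a^\top Va)^{1/2}$. The region
\[
R=\{(x,V):H_a(x,V)\ge0\text{ for all }a\in A\}
\]
is closed, is consistent and contains $T_\kappa(K)$. If $\theta\notin K$, then $a^\top\theta\ge h(a)$ for some $a\in A$, and for that $a$ we have $\Pr(H_a\ge0)\le\alpha$. So $R$ has level $\alpha$.

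It remains to show that $R\setminus T_\kappa(K)$ has positive probability. Choose a boundary point $p$ of $K$ with a unique outer unit normal $a_0$, such that $h(-a_0)<\infty$. For bounded $K$, almost every boundary point will do. For a polyhedron, take a relative interior point of the given facet. Choose $p'\in K$ with $a_0^\top p'$ close to $-h(-a_0)$, and put
\[
x_*=\frac{p+p'}{2},\qquad Y_*=\left(\frac{p-p'}{2\kappa},\,0,\dots,0\right).
\]
At this point the ellipsoid in \eqref{eq:TK} is the segment from $p'$ to $p$.

For $a=\pm a_0$, the argument of $H$ is close to the apex, so $H_a>0$. For every other $a\in A$, the segment lies in $\{-h(-a)<a^\top x<h(a)\}$, so again $H_a>0$. By continuity and compactness of $A$, all $(x,Y)$ in a neighbourhood of $(x_*,Y_*)$ give points of $R$. This neighbourhood meets the open set $\{a_0^\top x+\kappa|Y^\top a_0|>h(a_0)\}$, on which $T_\kappa(K)$ does not reject.
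\end{proof}

\begin{proof}[Proof of Theorem 4]
After a linear transformation we may take $\Omega=I$. Write $K=\{\ell_j>0\text{ for all }j\}$, with one function $\ell_j(x)=b_j-a_j^\top x$ for each facet. The $a_j$ are distinct unit vectors. Put $\ell=\min_j\ell_j$, and call $j$ \emph{active} at $x$ if $\ell_j(x)=\ell(x)$. The one-sided $t$-tests have regions $W_j=\{\kappa s\le\ell_j(x)\}$, with intersection $T$.
\medskip

\emph{Step 1: three indices are active at some $x_0\in K$.} For $y$ in the relative interior of facet $j$, put
\[
\tau(y)=\min_{k\ne j}\frac{\ell_k(y)}{1-a_j^\top a_k}>0 .
\]
The point $y-\tau(y)a_j$ lies in $K$, and its active indices are $j$ and the minimising indices $k$. Every $x\in K$ at which $j$ and another index are active arises in this way, with $y=x+\ell_j(x)a_j$.

Suppose that three indices are never active together. Then the minimising $k$ is unique, and by connectedness it is the same throughout the relative interior of facet $j$. So each of the sets $\{x\in K:j\text{ is active}\}$ meets only one of the others. These sets are non-empty, are closed in $K$, and cover the connected set $K$. There can therefore be at most two of them, contrary to hypothesis.
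\medskip

\emph{Step 2: unused probability.} Put $s_0=\ell(x_0)/\kappa$ and $p=(x_0,s_0)$. Let $n_j=(a_j,\kappa)$, an outer normal of $W_j$. Any three of the $n_j$ are linearly independent, because three points on a sphere are not collinear. Fix an index $j$ and a unit vector $u\in\R^{d+1}$ whose last coordinate is non-positive. We claim that there are a vector $w$ and an index $k\ne j$, active at $x_0$, such that
\[
w^\top u>0,\qquad w^\top n_k>0,\qquad\text{and}\qquad w^\top n_j<0\ \text{ if $j$ is active at $x_0$}.
\]

If $j$ is inactive, choose an active $k$ with $n_k$ linearly independent of $u$, and the claim follows. If $j$ is active, choose two other active indices $k$ and $k'$. The claim is immediate if $u$ lies outside the span of $n_j,n_k$, or outside the span of $n_j,n_{k'}$. Otherwise $u$ is a multiple of $n_j$, and its last coordinate shows that the multiple is negative. Then any $w$ with $w^\top n_j<0<w^\top n_k$ will do.

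For small $\delta>0$, the point $p+\delta w$ lies in the interior of $W_j\setminus T$ and in the open ball of radius $s_0$ about $p+s_0u$. By compactness of the set of vectors $u$, there is a $\gamma\in(0,s_0)$ with the following property. For every $j$ and $u$, the set $(W_j\setminus T)\cap\{s>\gamma\}$ contains a ball $B_{j,u}$ of radius $\gamma$, all of whose points are within $s_0-\gamma$ of $p+s_0u$.
\medskip

\emph{Step 3: the improved test.} Let
\[
E=\{(x,s):|x-x_0|<\eta,\ \ 0<\kappa s-\ell(x)<\eta\},
\]
with $\eta$ so small that $E$ lies within $\gamma$ of $p$. The indicator of $T\cup E$ is non-increasing in $s$. Also, $E$ has positive volume and is disjoint from $T$.

Given $\theta\notin K$, choose $j$ with $\ell_j(\theta)\le0$, and write $(\theta,0)=p+\lambda u$ with $|u|=1$ and $\lambda\ge s_0$. Every point of $B_{j,u}$ is within $\lambda-\gamma$ of $(\theta,0)$, and every point of $E$ is at least that far away. The density of $(X,S)$ is proportional to
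\[
s^{\nu-1}\exp\left\{-\frac{|x-\theta|^2+s^2}{2\sigma^2}\right\}.
\]
Hence
\[
\frac{\Pr_{\theta,\sigma}(E)}{\Pr_{\theta,\sigma}(B_{j,u})}\le\left(\frac{s_0+\gamma}{\gamma}\right)^{\nu-1}\frac{\operatorname{vol}(E)}{\operatorname{vol}(B_{j,u})}.
\]
The right side does not depend on $(\theta,\sigma)$, and it is at most $1$ for small $\eta$. Then $\Pr_{\theta,\sigma}(T\cup E)\le\Pr_{\theta,\sigma}(W_j)\le\alpha$, so $T\cup E$ is the required test.
\end{proof}

\end{document}
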